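\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\icp}{\textsc{Independent-Clone Partition}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cost}{\mathrm{cost}}

\title{How Many Voters Must Recognize a Clone?\\
Two Sharp Thresholds for Independent-Clone Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An independent clone in an ordinal election with $n$ voters is a set of candidates that at least $w$ voters rank consecutively; different clones may be recognized by different voters. Partitioning the candidates into at most $t$ such clones, each of size at most $b$, is known to be easy for $w=n$ and hard for $w=2$. We ask how large the quorum $w$ must be for this problem to become tractable, and we find two sharp thresholds. The problem is solvable in polynomial time if $w>3n/4$, but it is $\np$-complete for all fixed $n$ and $w$ with $2\le w\le 3n/4$, even for $b=3$. When parameterized by $t$, with $n$ and $b$ part of the input, it is fixed-parameter tractable if $w>3n/5$, but $\wone$-hard for $w=3n/5$.
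\end{abstract}

\section{Introduction}

Suppose that we are given the ballots from an election, and we would like to sort the candidates into a few groups of similar ones. Ballots carry evidence of similarity, since voters tend to place the members of one party, or the athletes with one specialty, next to each other. A set that occupies consecutive positions on every ballot is a \emph{clone} in the sense of \citet{tideman}, and \citet{efs} showed that the clones of an election can be arranged in a PQ-tree. However, one unusual ballot may destroy all nontrivial clones. It is therefore sensible to require only that each group be consecutive for some quorum $w$ of the $n$ voters. \citet{jlls} studied how to detect such sets, and \citet{delemazure} examined how voting rules react to them in the case of pairs.

\citet{source} call these sets \emph{independent clones}, and they introduced the problem of partitioning the candidates into at most $t$ of them, each of size at most $b$. They showed that it is in $\p$ for $w=n$ and for $b=2$, and in $\mathsf{XP}$ for parameter~$t$. They also proved that it is $\np$-complete for $(n,w)=(14,2)$ and $\wone$-hard for parameter $t$ when $w=2$. In both hardness results, a group counts as a clone on the word of just two voters. In applications one would rather ask for a large majority. This leads to our question: \emph{Does a large enough majority make the problem tractable and, if so, how large must it be?}

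The structure theory of perfect clones does not answer this. For example, if the votes are the $n\ge 3$ cyclic shifts of a ranking of $n$ candidates, then every cyclically adjacent pair is consecutive for $n-1$ voters, yet no ranking makes all these pairs consecutive at once. Nonetheless, a constant fraction of dissenting voters can be tolerated, and we determine this fraction exactly (see Table~\ref{tab:results}):
\begin{enumerate}
\item The problem is in $\p$ if $w>3n/4$. It is $\np$-complete for every fixed pair $(n,w)$ with $2\le w\le 3n/4$, even if $b=3$. As the case $w=1$ is trivial, this classifies all pairs $(n,w)$. In particular, hardness begins with three voters (Section~\ref{sec:classic}).
\item For parameter $t$, with $n$ and $b$ part of the input, the threshold is lower. The problem is in $\fpt$ if $w>3n/5$, even if the quorum exceeds this bound by a single vote, and it is $\wone$-hard for $w=3n/5$ (Section~\ref{sec:param}).
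\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Quorum & Each fixed $(n,w)$ & Parameter $t$, unbounded $n$\\
\midrule
$w=1$ & $\p$ & $\p$\\
$2\le w\le 3n/5$ & $\np$-c (T\ref{thm:np}) & $\wone$-h, even for $w=3n/5$ (T\ref{thm:w1})\\
$3n/5<w\le 3n/4$, $w\geq 2$ & $\np$-c (T\ref{thm:np}) & $\fpt$ (T\ref{thm:fpt})\\
$w>3n/4$ & $\p$ (T\ref{thm:poly}) & $\p$ (T\ref{thm:poly})\\
\bottomrule
\end{tabular}
\caption{\label{tab:results}Complexity of \icp{} as a function of the quorum.}
\end{table}

The closest result of this form that we know is due to \citet{madarasi}, who showed that Kemeny aggregation changes its complexity when the support of every pairwise comparison exceeds two thirds. There, the easy side follows from the transitivity of the majority relation. Our algorithms have no such single ranking to rely on. The first one is related to the obstructions to the consecutive-ones property found by \citet{tucker}: it needs to exclude only those with at most four sets. It uses overlap components, which go back to \citet{fg}, and the idea of deleting a closed neighborhood to obtain a chordal graph; see, e.g., the work of \citet{bh}. The second algorithm localizes the boundaries of an unknown partition by repeated guessing, which is similar in spirit to the approach of \citet{bk} to common string partitions. The proofs of results marked with $\star$ are in the appendix.

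\section{Preliminaries}

We let $[k]=\{1,\dots,k\}$. Two sets \emph{overlap} if they intersect and neither contains the other. A \emph{packing} is a family of pairwise disjoint sets.

\paragraph{Elections and Clones.}
An \emph{election} $E=(C,V)$ has $m$ candidates and $n$ voters, each of whom ranks $C$ in a strict linear order. A voter \emph{recognizes} a set $X\subseteq C$ if $X$ is an interval of her order. For $w\in[n]$ and $b\ge1$, a nonempty set $X$ is a \emph{$(w,b)$-independent clone}, or just a \emph{clone}, if $|X|\le b$ and at least $w$ voters recognize it. All singletons are clones. Each clone is an interval of some vote, so there are at most $nm^2$ clones and we can list them in polynomial time. We study the following problem of \citet{source}.

\medskip
\noindent\fbox{\begin{tabular}{lp{0.78\textwidth}}
\multicolumn{2}{l}{\icp}\\[3pt]
\textbf{Input:} & An election $E=(C,V)$ and positive integers $w\le |V|$, $b$, and $t$.\\
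\textbf{Question:} & Can $C$ be split into at most $t$ disjoint $(w,b)$-independent clones?
\end{tabular}}
\medskip

\noindent The problem is clearly in $\np$. For $w=1$ we can cut any vote into $\lceil m/b\rceil$ clones, which is optimal.

\paragraph{Computational Complexity.}
For parameterized complexity, we refer to the book of \citet{cygan}. We use three known results. First, a maximum-weight independent set in a chordal graph, i.e., a graph with no induced cycle of length at least four, can be found in polynomial time \citep{frank}. Second, \textsc{Independent Set} is $\np$-complete on cubic graphs \citep{gj}. Third, \textsc{Multicolored Clique} is $\wone$-hard when parameterized by the number of colors \citep{fhrv}.

\paragraph{Block Profiles.}
Like \citet{source}, we use dummy candidates to prevent unintended clones in our reductions. The next lemma does this once for both of them. In a \emph{block profile} over $C$, each voter splits $C$ into linearly ordered \emph{blocks}, and she \emph{accepts} a set if it is an interval of one of her blocks. Given $w$ and $b$, a nonempty set is \emph{good} if it has at most $b$ members and at least $w$ voters accept it.

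\begin{lemma}\label{lem:blocks}
Consider a block profile over $C$ with $n\ge w$ voters, each with at most $p$ blocks. Suppose that the voters are divided into $r$ groups, each of size less than $w$. In time polynomial in $|C|$, $n$, $p$, and $b$, we can build an election with the same voters whose smallest partition into $(w,b)$-independent clones has exactly $rp$ more parts than the smallest partition of $C$ into good sets.
\end{lemma}
\begin{proof}
For each $\gamma\in[r]$ and $i\in[p]$, add a set $D_{\gamma,i}$ of $b$ dummies. A voter from group $\gamma$ with blocks $B_1,\dots,B_p$ (some possibly empty) begins her vote with
\[
B_1\succ D_{\gamma,1}\succ B_2\succ D_{\gamma,2}\succ\dots\succ B_p\succ D_{\gamma,p},
\]
and then lists the other dummy sets one after another. If an interval of this vote meets $C$ and has size at most $b$, then all its dummies belong to $D_{\gamma,1}\cup\dots\cup D_{\gamma,p}$. Every clone is recognized in at least two groups, so a clone that meets $C$ contains no dummies. A subset of $C$ is recognized by exactly the voters who accept it. Finally, the dummies require at least $rp$ clones, and the sets $D_{\gamma,i}$ attain this bound.
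\end{proof}

\section{Complexity of Finding Partitions: The Threshold $3/4$}\label{sec:classic}

We begin with hardness. The reduction represents each vertex of a cubic graph by a triple of candidates, with a pair attached to each of its three members. No voter can recognize all four of these sets, but she can recognize any three. Hence a quorum of $3n/4$ lets the family of clones branch.

\begin{theorem}[$\star$]\label{thm:np}
For all fixed $n$ and $w$ with $2\le w\le 3n/4$, \icp{} with $n$ voters and quorum $w$ is $\np$-complete, even if $b=3$.
\end{theorem}

Call a family of nonempty sets \emph{locally consecutive} if for every choice of at most four of its members, there is a linear order in which the chosen sets are intervals. If $w>3n/4$, then each clone is missed by fewer than $n/4$ voters, so the family of clones is locally consecutive. Our algorithm uses nothing else.

Let $X$ and $X'$ both overlap $Y$. We say that they are \emph{on the same side of $Y$} if $X\setminus Y$ and $X'\setminus Y$ intersect. In particular, disjoint sets are never on the same side.

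\begin{lemma}\label{lem:sides}
Let $\calF$ be locally consecutive and let $Y\in\calF$. Among the members of $\calF$ that overlap $Y$, being on the same side of $Y$ is an equivalence relation with at most two classes. If $X$ and $X'$ are equivalent, then $X\cap Y$ and $X'\cap Y$ are nested, and so are $X\setminus Y$ and $X'\setminus Y$.
\end{lemma}
\begin{proof}
Each assertion concerns $Y$ and at most three other sets, so we may take an order in which all of them are intervals. An interval that overlaps $Y$ extends past exactly one end of $Y$. Two such intervals are on the same side exactly if they extend past the same end. All the assertions follow.
\end{proof}

The \emph{overlap components} of $\calF$ are the connected components of the graph on $\calF$ whose edges join overlapping sets. A \emph{hole} is a cyclic sequence $X_1,\dots,X_k$ of $k\ge4$ members of $\calF$ in which two distinct sets intersect exactly if they are adjacent. Adjacent sets of a hole overlap, because each of them meets a set that the other one misses. So a hole lies within one overlap component. Holes do occur, as the cyclic shifts from the introduction show, but each of them dominates its component.

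\begin{lemma}\label{lem:hole}
Let $X_1,\dots,X_k$ be a hole in a locally consecutive family, and let $U=X_1\cup\dots\cup X_k$. Every set in the overlap component of this hole meets $U$.
\end{lemma}
\begin{proof}
Say that a set \emph{splits} $U$ if it meets $U$ but does not contain it. Each $X_i$ splits $U$. Thus it suffices to show that if $Y$ splits $U$ and $Z$ overlaps $Y$, then $Z$ splits $U$. Suppose instead that $Z\cap U=\emptyset$ or $U\subseteq Z$.

In both cases $Y\not\subseteq U$. Hence each $X_i$ is contained in $Y$, is disjoint from $Y$, or overlaps $Y$. Let $\mathcal O$ consist of the sets of the third kind. A set of the first kind cannot be adjacent to one of the second kind, and $Y$ splits $U$, so $\mathcal O\ne\emptyset$.

If $Z\cap U=\emptyset$, then no member of $\mathcal O$ is on the same side of $Y$ as $Z$. If $U\subseteq Z$, then all of them are. Either way, Lemma~\ref{lem:sides} puts all members of $\mathcal O$ on one side of $Y$, so they pairwise intersect. After renumbering, $\mathcal O$ is $\{X_1\}$ or $\{X_1,X_2\}$. The remaining sets of the hole form a path. So they all lie in a set $S$ that is either $Y$ or the complement of $Y$.

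Suppose that $\mathcal O=\{X_1,X_2\}$. By Lemma~\ref{lem:sides} and symmetry, we may assume that $X_1\cap S\subseteq X_2\cap S$. The set $X_k\subseteq S$ meets $X_1$, so it meets $X_2$. This is impossible for $k\ge4$.

Suppose that $\mathcal O=\{X_1\}$. The sets $X_2$, $X_k$, and $Y$ all overlap $X_1$, and the first two are on different sides of $X_1$. If $S=Y$, then $Y$ is on the same side of $X_1$ as both of them. Otherwise, it is on the same side as neither. Both options contradict Lemma~\ref{lem:sides}.
\end{proof}

\begin{theorem}\label{thm:poly}
Given a locally consecutive family $\calF$ with integer weights, we can compute a maximum-weight packing in polynomial time. Consequently, \icp{} is in $\p$ on instances with $w>3n/4$.
\end{theorem}
\begin{proof}
First, consider a single overlap component $\calK$. For each $X\in\calK$, Lemma~\ref{lem:hole} shows that the members of $\calK$ disjoint from $X$ contain no hole. Their intersection graph is therefore chordal, and we can find a best packing in $\calK$ that includes $X$. By trying every $X$, as well as the empty packing, we obtain the maximum weight $\mu$ of a packing in $\calK$.

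Now choose $\calK$ to be a component whose largest member is as small as possible, and let $Y\in\calF\setminus\calK$. We claim that $Y$ is not a proper subset of any $X\in\calK$. Indeed, if $Y\subsetneq X$ and $Y'$ overlaps $Y$, then $Y'$ meets $X$, does not contain $X$, and does not overlap $X$. So $Y'\subsetneq X$. By induction, the whole component of $Y$ would consist of proper subsets of $X$, contrary to the choice of $\calK$. Hence each member of $\calK$ is contained in $Y$ or is disjoint from it. Since $\calK$ is connected, $Y$ contains $\bigcup\calK$ or is disjoint from it.

A packing in $\calF\setminus\calK$ has at most one set that contains $\bigcup\calK$. If it has one, then no member of $\calK$ can be added to it. Otherwise, any packing in $\calK$ can be added. Thus we may delete $\calK$, subtract $\mu$ from the weight of each remaining set that contains $\bigcup\calK$, solve the smaller instance, and add $\mu$ to its optimum. Undoing these steps recovers an optimal packing. The subtracted values are nonnegative and sum up to the original optimum, so all numbers have polynomial length.

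For the second claim, give each clone $X$ weight $|X|-1$. A packing of weight $s$, completed with singletons, is a partition into $m-s$ clones. Conversely, a partition into $m-s$ clones is a packing of weight~$s$.
\end{proof}

\begin{corollary}
For fixed $n$ and $w\in[n]$, \icp{} is $\np$-complete if $2\le w\le 3n/4$, and it is in $\p$ otherwise.
\end{corollary}

\section{Parameterized Complexity: The Threshold $3/5$}\label{sec:param}

In the reduction behind Theorem~\ref{thm:np}, each triple makes a yes-or-no decision. To obtain $\wone$-hardness, we use clones that choose one of many values and pass it on in three directions. This is possible with a quorum of three fifths.

\begin{theorem}[$\star$]\label{thm:w1}
\icp{} is $\wone$-hard for parameter $t$, even on instances with $w=3n/5$.
\end{theorem}

The following lemma explains why the construction breaks down for every larger quorum.

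\begin{lemma}\label{lem:five}
If $w>3n/5$, then there are no clones $Y\subset Y'$ and pairwise disjoint clones $A_1,A_2,A_3$ such that each $A_h$ meets each of $Y$, $Y'\setminus Y$, and $C\setminus Y'$.
\end{lemma}
\begin{proof}
We show that no voter recognizes four of these five sets, which gives $5w\le3n$. Suppose that a voter recognizes $A_1$, $A_2$, $A_3$, and one of $Y$ and $Y'$. Then each of the three disjoint sets $A_h$ contains one of the two ends of the latter interval, which is impossible. Suppose that she recognizes $Y$, $Y'$, and, say, $A_1$ and $A_2$. Both $A_1$ and $A_2$ stretch from $Y$ to the outside of $Y'$. Being disjoint, they do so in opposite directions. So they cover $Y'\setminus Y$, which leaves no room for $A_3$.
\end{proof}

\begin{theorem}\label{thm:fpt}
There is an $\fpt(t)$ algorithm for \icp{} on instances with $w>3n/5$.
\end{theorem}

The rest of this section proves the theorem. We first guess enough about a solution to confine all uncertainty to \emph{wires}, each shared by two of its clones. Then we use Lemma~\ref{lem:five} to leave each clone with at most two undecided wires, which allows for dynamic programming. By guessing, we always mean trying all the options.

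\paragraph{Subproblems.}
Let $\calI$ consist of the empty set and all intervals of all votes. For $S\in\calI$, let $\opt(S)$ be the smallest number of clones that partition $S$ if this number is at most $t$, and let $\opt(S)=\infty$ otherwise. We have $\opt(\emptyset)=0$, and we compute the other values in order of increasing $|S|$, ending with $S=C$. Fix a nonempty $S\in\calI$. For the analysis, assume that $\opt(S)\le t$ and fix an optimal partition $\Pi$ of $S$. The algorithm will report only sizes of actual partitions, so it will also be correct if $\opt(S)=\infty$.

\paragraph{Choosing Few Voters.}
Any two clones, distinct or not, are jointly recognized by at least $2w-n>n/5$ voters. So in any collection of pairs of clones, some voter recognizes both members of at least a fifth of the pairs. Choosing such voters greedily, we obtain a set $R_0$ of $\mathcal O(\log(nm))$ voters that includes a common voter for every pair of clones. The set $R_0$ has polynomially many subsets. We guess a subset $R$, with $1\le|R|\le t^2$, that includes a common voter for all $X,Y\in\Pi$ (possibly $X=Y$).

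\paragraph{Marking Few Candidates.}
Given a set $P\subseteq C$ of \emph{marked} candidates, we divide $C$ into \emph{cells}. Each marked candidate is a cell by itself. Two unmarked candidates share a cell if both or neither belong to $S$, and each voter in $R$ ranks them on the same side of each marked candidate. A \emph{corner} of a cell is its top- or bottom-ranked member in some vote from $R$. There are at most $2(2|P|+1)^{|R|}$ cells, each with at most $2|R|$ corners. Note that marked candidates are corners.

If $v\in R$ recognizes distinct $X,Y\in\Pi$, then $\gap_v(X,Y)$ denotes the set of candidates that $v$ ranks strictly between these two intervals. We call all such gaps, and all members of $\Pi$, \emph{targets}. There are at most $2t^4$ of them. The set $P$ is \emph{saturated} if every target that contains a corner also contains a marked candidate.

We can reach a saturated set by starting from $P=\emptyset$ and repeatedly marking a corner that lies in a target disjoint from $P$, recomputing the cells each time. This takes at most $2t^4$ steps, and the number of corners at each step is bounded by a function of $t$. Hence we can guess a saturated set $P$, without knowing $\Pi$, from a number of options that depends only on $t$.

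\paragraph{Cores and Wires.}
A member of $\Pi$ is \emph{anchored} if it contains a marked candidate, and \emph{floating} otherwise. By saturation, floating clones contain no corners. Let $X_1,\dots,X_k$ be the anchored clones. The \emph{core} $K_i$ is the union of the cells contained in $X_i$. For $i\ne j$, the \emph{wire} $W_{ij}=W_{ji}$ is the union of the cells that meet both $X_i$ and $X_j$. We say that $i$ and $j$ are \emph{neighbors} if $W_{ij}\ne\emptyset$. In this case we fix a voter $v_{ij}=v_{ji}\in R$ who recognizes both $X_i$ and $X_j$.

\begin{lemma}\label{lem:wires}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $i$ and $j$ be neighbors, let $p\in X_i$ and $p'\in X_j$ be marked, and let $J$ be the interval of $v_{ij}$ with ends $p$ and $p'$. Then $J$ is a union of cells, $W_{ij}\subseteq J\subseteq S$, and $J$ meets no anchored clone other than $X_i$ and $X_j$.
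\item[(b)] The cores and the wires partition $S$.
\item[(c)] For neighbors $i$ and $j$, we have $W_{ij}\setminus(X_i\cup X_j)=\gap_{v_{ij}}(X_i,X_j)$.
\item[(d)] Every floating clone is contained in a single wire.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with two observations.

(O1) \emph{If an anchored clone $X$ meets a cell $Q$, then it contains a corner of $Q$.} To see this, take a marked $p\in X$ and a vote in $R$ that recognizes $X$. Either $Q=\{p\}$, or $Q$ lies on one side of $p$ in this vote. In the latter case, the member of $Q$ closest to $p$ is in $X$.

(O2) \emph{If distinct $X,Y\in\Pi$ meet a common cell and $v\in R$ recognizes both, then $\gap_v(X,Y)$ contains no corner.} Otherwise, by saturation, the gap contains a marked candidate. This candidate separates two members of the common cell in the vote of $v$, which is impossible.

(a) Membership in $J$ is determined by comparisons with $p$ and $p'$, so $J$ is a union of cells. Assume without loss of generality that $v_{ij}$ ranks $X_i$ above $X_j$. A cell of $W_{ij}$ has a member below $p$ (the one in $X_j$) and a member above $p'$ (the one in $X_i$), so it lies in $J$. Next, $J\subseteq X_i\cup\gap_{v_{ij}}(X_i,X_j)\cup X_j$. By (O2), all corners of a cell in $J$ belong to $X_i\cup X_j$. Such a cell is thus contained in $S$ and, by (O1), it meets no other anchored clone.

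(b) Let $Q\subseteq S$ be a cell. Its corners lie in anchored clones, so $Q$ meets at least one anchored clone. By (a), it meets at most two. If it meets only $X_i$, then consider a vote in $R$ that recognizes $X_i$. The top and bottom members of $Q$ in this vote belong to $X_i$, so $Q\subseteq X_i$. Hence $Q$ lies in exactly one core or wire.

(c) One inclusion follows from $W_{ij}\subseteq J$. Conversely, a cell that meets the gap lies in $J$ and is contained in neither $X_i$ nor $X_j$. By (a) and (b), it belongs to $W_{ij}$.

(d) Let a floating clone $Z$ meet cells $Q$ and $Q'$. Neither cell is in a core, so each meets exactly two anchored clones. It suffices to show that every anchored clone $X$ that meets $Q$ also meets $Q'$. Take a marked $p\in X$ and a voter $u\in R$ who recognizes $X$ and $Z$. By symmetry, assume that she ranks $X$ above $Z$. As $Q'$ meets $Z$, it lies entirely below $p$. Its top member $y$ in this vote therefore belongs to $X\cup\gap_u(X,Z)\cup Z$. Since $y$ is a corner, it is not in $Z$, and by (O2) it is not in the gap. So $y\in X$.
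\end{proof}

\paragraph{A Selection Problem.}
We guess $k$, the assignment of the cells within $S$ to cores and wires, and the voters $v_{ij}$. The number of options again depends only on $t$. For each $i\in[k]$, we compute the list $\calL_i$ of all clones $Y$ such that
\[
K_i\subseteq Y\subseteq K_i\cup\textstyle\bigcup_j W_{ij}
\]
and $v_{ij}$ recognizes $Y$ for every neighbor $j$ of $i$. For neighbors $i,j$ and clones $Y_i\in\calL_i$, $Y_j\in\calL_j$, let
\[
\cost_{ij}(Y_i,Y_j)=\opt\big(W_{ij}\setminus(Y_i\cup Y_j)\big)
\]
if $Y_i\cap Y_j=\emptyset$ and $W_{ij}\setminus(Y_i\cup Y_j)\in\calI$. Otherwise, let this cost be $\infty$. The argument of $\opt$ is a proper subset of $S$, so its value is already known. Since $Y_i\cap Y_j\subseteq W_{ij}$, the cost depends only on $Y_i\cap W_{ij}$ and $Y_j\cap W_{ij}$. The \emph{value} of a selection $(Y_1,\dots,Y_k)\in\calL_1\times\dots\times\calL_k$ is
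\begin{equation}\label{eq:value}
k+\sum_{\text{neighbors } i<j}\cost_{ij}(Y_i,Y_j).
\end{equation}

Whatever we have guessed, a selection of finite value yields a partition of $S$ with that many clones. Indeed, the sets $Y_i$ are disjoint, they cover the cores, and the rest of each wire is partitioned separately. For the correct guesses, Lemma~\ref{lem:wires}(b)--(d) shows that $(X_1,\dots,X_k)$ is a selection of value at most $|\Pi|$. It remains to handle indices with three or more neighbors.

\begin{lemma}\label{lem:chain}
For the correct guesses, if $i$ has at least three neighbors, then $\calL_i$ is a chain under inclusion.
\end{lemma}
\begin{proof}
Fix a marked $p\in X_i$, and note that $p\in K_i$. Let $j$ be a neighbor of $i$ and assume, by symmetry, that $v_{ij}$ ranks $X_i$ above $X_j$. Take $J$ as in Lemma~\ref{lem:wires}(a). It contains $p$ and all members of $X_i$ below $p$. A cell of another wire $W_{i\ell}$ meets $X_\ell$, so it is disjoint from $J$. As this cell also meets $X_i$, it lies above $p$. The members of $\calL_i$ are intervals of $v_{ij}$ that contain $p$. Hence their intersections with $\bigcup_{\ell\ne j}W_{i\ell}$ form a chain.

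Now suppose that $Y,Y'\in\calL_i$ are incomparable, and pick $y\in Y\setminus Y'$ and $y'\in Y'\setminus Y$. These two candidates lie in at most two wires. Choosing $j$ so that $W_{ij}$ contains neither of them, we contradict the previous paragraph.
\end{proof}

We discard every guess for which some list is empty or the conclusion of Lemma~\ref{lem:chain} fails. For each $i$ with at least three neighbors, we cut the chain $\calL_i$ into \emph{runs} as follows. Let $T_1$ be its largest member. Given $T_s$, let $T_{s+1}$ be the largest $T\in\calL_i$ such that $T_s\setminus T$ meets at least three wires, if there is one. The $s$-th run consists of those $Y\in\calL_i$ that are contained in $T_s$ but not in $T_{s+1}$ (for the last run, we drop the second condition). Consequently, for each run there are two wires outside of which all its members agree.

\begin{lemma}\label{lem:runs}
For the correct guesses, if $i$ has at least three neighbors, then $X_i$ belongs to one of the first $2t^3+1$ runs of $\calL_i$.
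\end{lemma}
\begin{proof}
Otherwise, the \emph{layers} $T_s\setminus T_{s+1}$ for $s\in[2t^3+1]$ all exist and are disjoint from $X_i$. Each layer meets three wires of the form $W_{ij}$. By Lemma~\ref{lem:wires}(b) and (d), a member of $\Pi\setminus\{X_i\}$ meets at most one wire of this form. So each layer meets three distinct members of $\Pi$. By the pigeonhole principle, some three clones $A_1,A_2,A_3\in\Pi$ all meet the same three layers, with indices $s_1<s_2<s_3$. For $Y=T_{s_3}$ and $Y'=T_{s_2}$, these layers are contained in $C\setminus Y'$, $Y'\setminus Y$, and $Y$, respectively. This contradicts Lemma~\ref{lem:five}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
For each $i$ with at least three neighbors, we guess one of the first $2t^3+1$ runs and restrict $\calL_i$ to it. Now, for every $i\in[k]$, the intersection $Y_i\cap W_{ij}$ varies over $\calL_i$ for at most two neighbors $j$. So each variable $Y_i$ affects at most two terms of~\eqref{eq:value}, and each term depends on at most two variables. The dependencies thus form disjoint paths and cycles. We minimize~\eqref{eq:value} in polynomial time by dynamic programming along each path, and along each cycle after guessing one of its variables.

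We set $\opt(S)$ to the smallest value found over all guesses if it is at most $t$, and to $\infty$ otherwise. Every finite value is the size of a partition of $S$. By Lemma~\ref{lem:runs}, the correct guesses give a value of at most $|\Pi|$. Hence the result is correct, and we accept exactly if $\opt(C)\le t$. There are polynomially many choices of $S$ and $R$, and for each of them the number of remaining guesses is bounded by a function of $t$.
\end{proof}

\section{Summary, Conclusions, and Future Work}

We have located the quorums at which \icp{} becomes tractable. More than three quarters of the voters suffice for a polynomial-time algorithm, and more than three fifths suffice for an $\fpt$ algorithm in the number of clones. Unless $\p=\np$ or $\fpt=\wone$, respectively, neither bound can be relaxed, even to a weak inequality. Thus, if clones are required to have broad support, they can be grouped exactly and efficiently.

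Several questions remain. The running time of our $\fpt$ algorithm is doubly exponential in a polynomial of $t$, and we have not tried to improve it. The proof of Theorem~\ref{thm:w1} uses an unbounded number of voters, so the threshold for the combined parameter $t+n$ may be lower. One half is a natural guess, as Lemmas~\ref{lem:wires} and~\ref{lem:chain} only need every two clones to have a common voter in $R$. Finally, \citet{source} propose clones that are both independent and approximate, and it would be interesting to know whether these have similar thresholds.

\appendix

\section{Missing Proof from Section~\ref{sec:classic}}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from \textsc{Independent Set} on a cubic graph $G=(U,F)$, whose independence number we denote by $\alpha(G)$. Let $V$ be a set of $n$ voters, and let $d=n-w$. We have $n\ge3$ and $w\le3d$. Hence there are $d$-element sets $N_0,N_1,N_2,N_3$ that cover $V$, with each of $N_1,N_2,N_3$ different from $N_0$. As $V$ has at least three $d$-element subsets, we can also choose one, $N_4$, that differs from $N_0$ and $N_3$.

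\paragraph{Construction.}
For each vertex $u$, create a \emph{triple} $T_u=\{u_1,u_2,u_3\}$ of candidates. We call them \emph{ports} and match them with the three edges at $u$. For each edge, with ports $u_i$ and $u'_j$, add nine candidates that form a path from $u_i$ to $u'_j$. The ten pairs of adjacent candidates on this path are its \emph{links}. Let $C$ be the resulting set of candidates.

Each triple and each link has a set of \emph{dissenters}. For triples, this set is $N_0$. For the ten links from $u_i$ to $u'_j$, the sets are, in order,
\[
N_i,\ N_0,\ N_1,\ N_0,\ N_2,\ N_0,\ N_3,\ N_4,\ N_0,\ N_j.
\]
A voter \emph{keeps} the triples and links of which she is not a dissenter. By construction:
\begin{enumerate}
\item[(i)] two intersecting links, or a triple and a link that meets it, have different sets of dissenters;
\item[(ii)] no voter keeps all links of a path;
\item[(iii)] no voter keeps a triple together with all three links that meet it.
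\end{enumerate}
For each voter, form a graph on $C$ as follows. Every link that she keeps is an edge. For every triple that she keeps, we add a two-edge path through its ports, whose middle vertex is a port whose link she does not keep. This is possible by (iii). The graph has maximum degree at most two and, by (ii), no cycles. Its components are paths, and we take them as her blocks. We set $b=3$.

\paragraph{Good Sets.}
All links and triples are good, as each is kept by $w$ voters. Any other good pair is contained in a triple. Consider a three-element set that is accepted by some voter and is not a triple. It consists of two adjacent links, or of a link and another port of the triple that this link meets. Every voter who accepts it keeps both links, or keeps the link and the triple. By (i), at least $d+1$ voters fail to do so, and the set is not good.

\paragraph{Correctness.}
Give each set $X$ weight $|X|-1$, so that a partition of $C$ of weight $s$ has $|C|-s$ parts. We claim that the maximum weight of a partition into good sets is $2|U|+4|F|+\alpha(G)$.

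Let $I$ be an independent set. Take the triples $T_u$ for $u\notin I$. For each edge with an endpoint in $I$, take five disjoint links, starting at the port of this endpoint and leaving the other port uncovered. For every other edge, take four disjoint links that avoid both ports. Adding singletons gives a partition of weight $2(|U|-|I|)+4|F|+3|I|=2|U|+4|F|+|I|$.

Conversely, consider a partition into good sets. It uses at most five links of each path. If it uses five, then they cover at least one of the two ports, and we assign the edge to the vertex of one such port. Let $a_u$ be the number of edges assigned to $u$. The links have total weight at most $4|F|+\sum_u a_u$. The parts inside $T_u$ have weight at most $2-a_u$ if $a_u\le2$, and weight zero if $a_u=3$. So the partition has weight at most $2|U|+4|F|+|\{u:a_u=3\}|$. The set $\{u:a_u=3\}$ is independent, since no edge is assigned to both of its endpoints. This proves the claim.

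Finally, we apply Lemma~\ref{lem:blocks} with $p=|C|$ and with each voter in a group of her own, which is allowed since $w\ge2$. The resulting election has a partition into at most $(n+1)|C|-2|U|-4|F|-k$ clones exactly if $\alpha(G)\ge k$.
\end{proof}

\section{Missing Proof from Section~\ref{sec:param}}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
We reduce from the following problem. We are given a cubic graph $G=(U,F)$, an integer $N\ge2$ in unary, and a nonempty relation $\rho_e\subseteq[N]^2$ for each edge $e=xy$, with its endpoints in a fixed order. We ask for a map $\sigma\colon U\to[N]$ such that $(\sigma(x),\sigma(y))\in\rho_e$ for every edge $e=xy$.

This problem is $\wone$-hard for parameter $|U|$ by a standard reduction from \textsc{Multicolored Clique} with $k\ge4$ color classes of size $N$. Each color becomes a cycle of $k-1$ vertices whose edges carry the equality relation. For each two colors, we join a not yet used vertex of one cycle to such a vertex of the other, by an edge that carries the adjacency relation between the two classes.

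\paragraph{Candidates.}
We create three kinds of candidates, jointly called \emph{nodes}: a \emph{fork} $x$ for each $x\in U$, a \emph{test} $e$ for each $e\in F$, and a \emph{relay} $(x,e)$ for each vertex $x$ and edge $e$ incident to it. Let $h$ be the number of nodes, so $h=\mathcal O(|U|)$. We also denote the three relays of $x$ by $x_1,x_2,x_3$, with indices taken modulo $3$, and we call $c$ the \emph{color} of $x_c$. For each test $e$, we fix a color $\gamma(e)\in[3]$ that differs from the colors of both its relays.

Let $L=4N$. Each relay $(x,e)$ is joined to $x$ and to $e$ by two \emph{wires}, each a sequence of $L$ new candidates. We write $[y\to z]$ for the wire between nodes $y$ and $z$, listed from the end at $y$. For two such sequences, $(s_1,s_2,\dots)\otimes(s'_1,s'_2,\dots)$ is the interleaved sequence $(s_1,s'_1,s_2,s'_2,\dots)$.

\paragraph{Voters.}
Let $g=N^2$. There are five groups of voters: $V_1$, $V_2$, and $V_3$ have size $g$, group $V_4$ has size $g+1$, and $V_5$ has size $g-1$. We set $w=3g$ and $b=2L$. Thus $n=5g$ and $w=3n/5$. For each test $e$, we assign a pair from $\rho_e$ to each voter in $V_{\gamma(e)}$, so that every pair is used.

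Some blocks are built around a test $e$ from two \emph{arms}, one toward each of its relays. Such a block lists one arm in reverse, then $e$, and then the other arm. The blocks are as follows.
\begin{enumerate}
\item A voter in $V_4$ has, for each relay $a=(x,e)$, the block
\[
a,\ [a\to x]\otimes[a\to e].
\]
\item A voter in $V_5$ has a block around each test $e$. Its arm toward a relay $a=(x,e)$ is
\[
[e\to a],\ a,\ [a\to x].
\]
\item A voter in $V_c$, for $c\in[3]$, has a block around each test $e$ with $\gamma(e)\ne c$. If a relay $a=(x,e)$ has color $c$, then the arm toward it is
\[
[e\to a],\ a,\ [a\to x],\ x,\ [x\to x_{c+1}]\otimes[x\to x_{c+2}].
\]
Otherwise, the arm is just $[e\to a]$.
\item Let $e=xy$ be a test with relays $a=(x,e)$ and $a'=(y,e)$. A voter in $V_{\gamma(e)}$ with assigned pair $(i,j)$ has a \emph{special} block that consists of $e$, the first $2i$ members of $[e\to a]$, and the first $2j$ members of $[e\to a']$. It begins with the first member of $[e\to a]$, ends with the first member of $[e\to a']$, and is otherwise ordered arbitrarily. The remaining members of these two wires form one more block.
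\item For each voter, every node not yet placed is a block by itself.
\end{enumerate}
Each voter places every candidate exactly once. For $V_c$ with $c\in[3]$, this is because each fork has exactly one relay of color $c$, and the test $e$ of this relay has $\gamma(e)\ne c$. Each voter has at most $2h$ blocks, and each group has fewer than $w$ voters. We apply Lemma~\ref{lem:blocks} with $r=5$ and $p=2h$, and we set $t=11h$. It remains to show that $\sigma$ exists if and only if the candidates of the block profile can be partitioned into at most $h$ good sets.

If a set consists of a node $z$ and an initial segment of each wire $[z\to\cdot\,]$, then we call the lengths of these segments the \emph{shares} of $z$.

\paragraph{From an Assignment to a Partition.}
Given $\sigma$, let each fork $x$ have share $2\sigma(x)$ in all its wires. Let each relay $(x,e)$ have share $L-2\sigma(x)$ in both its wires, and let $e$ have share $2\sigma(x)$ in its wire to $(x,e)$. This gives a partition into $h$ sets, each of size at most $2L$. The set of a fork is accepted by $V_1\cup V_2\cup V_3$. The set of a relay of color $c$ is accepted by $V_c\cup V_4\cup V_5$. The set of a test $e$ is accepted by the two groups $V_c$ with $c\in[3]\setminus\{\gamma(e)\}$, by $V_5$, and by at least one voter in $V_{\gamma(e)}$. In each case, we have at least $3g$ voters.

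\paragraph{From a Partition to an Assignment.}
A fork shares a block with other candidates only for the $3g$ voters in $V_1\cup V_2\cup V_3$. A relay of color $c$ does so only for the $3g$ voters in $V_c\cup V_4\cup V_5$. Hence:
\begin{enumerate}
\item[($*$)] a good set of size at least two that contains a fork is accepted by all of $V_1\cup V_2\cup V_3$, and one that contains a relay of color $c$ is accepted by all of $V_c\cup V_4\cup V_5$.
\end{enumerate}

We claim that no good set contains two nodes. If it contains a fork $x$ and another node, then acceptance by $V_1$ forces it to contain $x_1$, but $x_1$ is a block by itself for $V_2$. If it contains a relay and another node, then $V_4$ does not accept it. Finally, two tests never share a block.

Therefore, in a partition into at most $h$ good sets, each part contains exactly one node. Let $A_z$ be the part that contains node $z$. At most $g$ voters put $z$ in a special block, so $A_z$ is an interval of some block that is not special. By inspecting these blocks, we see that $A_z$ consists of $z$ and initial segments of its wires. Thus all shares are defined, and the two shares in each wire add up to $L$.

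Let $s_1,s_2,s_3$ be the shares of a fork $x$ in its wires to $x_1,x_2,x_3$. Unless all three are zero, ($*$) applies, and the interleaving in $V_c$ gives $s_{c+1}\ge s_{c+2}$ for every $c$. In either case the three shares are equal, and we denote their value by $s_x$.

A relay $a=(x,e)$ has share $L-s_x$ in its wire to $x$. Let $\ell$ be its share in the wire to $e$. By ($*$) and the interleaving in $V_4$, we have $\ell\in\{L-s_x-1,\,L-s_x\}$; this also holds if $A_a=\{a\}$. Moreover, $\ell<L$, since otherwise $|A_a|=2L+1>b$. So the share $L-\ell$ of $e$ in this wire is positive and belongs to $\{s_x,s_x+1\}$.

Now consider a test $e=xy$. No voter in $V_4$ accepts $A_e$, and there are only $3g-1$ voters outside $V_4\cup V_{\gamma(e)}$. Hence some voter in $V_{\gamma(e)}$ accepts $A_e$. As both shares of $e$ are positive, $A_e$ contains both ends of her special block, so it equals this block. The shares of $e$ are therefore $2i$ and $2j$ for some $(i,j)\in\rho_e$. From $2i\in\{s_x,s_x+1\}$ we get $i=\lceil s_x/2\rceil$, and likewise $j=\lceil s_y/2\rceil$. Thus $\sigma(x)=\lceil s_x/2\rceil$ satisfies all the relations.

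The construction takes polynomial time and $t=\mathcal O(|U|)$, so it is a parameterized reduction.
\end{proof}

\end{document}
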